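# A Sharp Cumulative Coherence Condition for Parallel Orthogonal Matching Pursuit with Extra Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel Orthogonal Matching Pursuit (POMP) approximates a signal from K dictionaries whose coefficient vectors share a support of size T. The guarantee of Maleh, Yoon and Gilbert requires a sum of K cumulative coherences to be small. We show that a few extra iterations remove this dependence on K. Let ρ(n) be the largest total correlation of one normalized atom with the other atoms at its own index and at n further indices. If n ≥ T and ρ(n) < 1 − (T−1)/n, then POMP recovers every jointly T-sparse signal within n iterations. For all n ≥ T ≥ 2, no larger threshold is valid for every K. When the condition holds with a fixed relative margin, the error after n iterations on an arbitrary signal is O(√(1 + KT/n)) times the best jointly T-sparse error, and this order is optimal. We also weaken the original condition for recovery in exactly T iterations, and show that a dependence on K is unavoidable there.**

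## I. Introduction

In parallel approximation, a signal $y\in\mathbb C^M$ is synthesized from $K$ dictionaries $\Phi_1,\dots,\Phi_K\in\mathbb C^{M\times N}$ as

$$y=\Phi_1x_1+\cdots+\Phi_Kx_K, \tag{1}$$

with all the $x_k$ supported on one set of $T$ indices. The model comes from MRI pulse design, where each transmission coil supplies a dictionary [12]. Maleh, Yoon and Gilbert [1] introduced POMP for this problem. It repeatedly selects the index whose $K$ correlations with the residual have the largest $\ell_1$ norm. They proved exact recovery in $T$ iterations when

$$\sum_{k=1}^K\big[\mu_k(T)+\mu_k(T-1)+2(K-1)\nu_k(T)\big]<1. \tag{2}$$

Here $\mu_k$ and $\nu_k$ are the cumulative and cross-cumulative coherences, recalled below. Under a similar condition they state an error bound of order $K\sqrt T$ times the optimum. Put $\xi_k=\mu_k+(K-1)\nu_k$. For dictionaries of comparable quality, (2) asks that each $\xi_k(T)$ be below about $1/(2K)$.

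For $K=1$, (2) is Tropp's condition for orthogonal matching pursuit (OMP) [2]. The variant of POMP that selects by the $\ell_2$ norm is block OMP. Its recovery in $T$ iterations is understood under block coherence [3] and under the block restricted isometry property (RIP) [4]. Herzet et al. [10] give coherence conditions for OMP started from a support containing wrong atoms.

Extra iterations are known to help OMP. Zhang [5] proved stable recovery in $O(T)$ iterations under a constant RIP bound. Wang and Shim [6] reduced the count for exact recovery to $\lceil 2.8T\rceil$ when the constant is very small. Livshitz [8] obtained near-best approximation in $2T$ iterations for coherence at most $1/(20T)$. Livshitz and Temlyakov [9] obtained $(1+\varepsilon)T$ iterations for random signals.

Cohen, Dahmen and DeVore [7] treat weak selection rules, with an iteration count that grows as the inverse square of the weakness parameter. POMP is a weak form of block OMP with parameter $K^{-1/2}$, so this approach leads to order $KT$ iterations. We show that RIP alone cannot give a better order.

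We prove instead that $n\ge T$ iterations suffice, for every $K$, whenever

$$\rho(n)<1-\frac{T-1}{n}. \tag{3}$$

In particular, $\max_k\xi_k(T)\le 1/4$ gives exact recovery in $2T-1$ iterations. If $\max_k\xi_k(T)$ stays below $1/4$ by a fixed margin, the error factor after these iterations is $O(\sqrt K)$.

Our proof counts wrong selections through $\ell_1$ mass rather than residual energy. Working in $\ell_1$ is familiar from greedy relaxation for diagonally dominant systems; see [11]. The additional device here is an entrywise maximum of the normalized coefficient errors over the whole run, which controls all iterations with one inequality.

Section II proves the guarantees and extends them to other selection rules. Section III constructs ensembles that show their limits.

## II. Parallel Orthogonal Matching Pursuit with Extra Iterations

Let $\phi_k^i$ be column $i$ of $\Phi_k$. All atoms have unit norm, and $N\ge T$. Write $\Phi=[\Phi_1|\cdots|\Phi_K]$ and $E=\Phi^*\Phi-I$, with rows and columns labeled by pairs $(i,k)$. We call $i$ the *index* of the atom.

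For a vector $v$ labeled in this way, $v[i]\in\mathbb C^K$ is its part at index $i$. For a set $J$ of indices, $v_J$, $\Phi_J$ and $E_J$ are the restrictions to atoms with index in $J$. Absolute values and inequalities of vectors and matrices are entrywise. Thus (1) reads $y=\Phi x$, and $x$ is *jointly $T$-sparse* if it is supported on a set $S$ of $T$ indices. Indices outside $S$ are called *wrong*.

> **Algorithm: POMP [1], run for n iterations**
>
> Set $\Lambda_0=\emptyset$, $x^0=0$, $r_0=y$. For $t=0,\dots,n-1$:
>
> 1. Compute $z^t=\Phi^*r_t$. Stop if $z^t=0$.
> 2. Add to $\Lambda_t$ an index $i$ with the largest *score* $\|z^t[i]\|_1$, obtaining $\Lambda_{t+1}$.
> 3. Let $x^{t+1}$ minimize $\|y-\Phi v\|_2$ over $v$ supported on $\Lambda_{t+1}$. Set $r_{t+1}=y-\Phi x^{t+1}$.

Ties are broken arbitrarily. After an early stop, $r_n$ denotes the last residual. Since $z^t$ vanishes on $\Lambda_t$, no index is selected twice.

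The coherences of [1] are

$$\mu_k(T)=\max_{|\Lambda|\le T,\ i\notin\Lambda}\ \sum_{j\in\Lambda}|(\phi_k^i)^*\phi_k^j|,\qquad \nu_k(T)=\max_{|\Lambda|\le T,\ i,\ \ell\ne k}\ \sum_{j\in\Lambda}|(\phi_k^i)^*\phi_\ell^j|.$$

We use a single quantity for the whole ensemble.

**Definition 1.** *The* joint cumulative coherence *$\rho(n)$ is the largest row sum of $|E_J|$ over all sets $J$ of at most $n+1$ indices.*

For $K=1$ this is the usual cumulative coherence. We need three elementary facts.

* **(F1)** If $|J|\le n+1$, then $E_J$ and $|E_J|$ have norm at most $\rho(n)$ on every $\ell_p$. This is Schur's test, since $|E_J|$ is symmetric. If $\rho(n)<1$, the columns of $\Phi_J$ are therefore independent, and $\|\Phi_J\|_{2\to2}^2\le2$.
* **(F2)** $\rho(n)$ is nondecreasing and $\rho(n)/n$ is nonincreasing. For the second claim, let $n\le n'$ and take a row sum defining $\rho(n')$. Keeping the atom's own index and the $n$ other indices that contribute most retains at least the fraction $n/n'$ of the sum.
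* **(F3)** $\rho(2T-1)\le\max_k\xi_k(2T)\le2\max_k\xi_k(T)$. The first inequality splits a row sum by dictionary, and the second splits the index set in two.

**Proposition 1.** *Let $n\ge T\ge1$ and suppose that (3) holds. If $y=\Phi x$ with $x$ jointly $T$-sparse, then POMP selects at most $n-T$ wrong indices and recovers $x$ exactly within $n$ iterations.*

The proof rests on two lemmas. In both, $y=\Phi x+e$, where $x$ is supported on $S$ and $|S|=T$. We write $\eta=\Phi^*e$. The first lemma does not use the selection rule.

**Lemma 1.** *Let $1\le p<\infty$, and let $\emptyset=\Lambda_0\subset\dots\subset\Lambda_m$ be index sets, with $x^t$, $r_t$ and $z^t$ defined as in the algorithm. Suppose that $\lambda_t=\max_i\|z^t[i]\|_p$ is positive for $0\le t\le m$. Put*

$$\lambda_*=\min_{t\le m}\lambda_t,\qquad H=\max_{t\le m}\frac{|x-x^t|}{\lambda_t},\qquad f=|E|H+\frac{|\eta|}{\lambda_*},$$

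*where the maximum is entrywise. Then $H$ is supported on $S\cup\Lambda_m$, and:*

*(a) $\|f[i]\|_p\ge\|z^t[i]\|_p/\lambda_t$ whenever $t\le m$ and $i\notin S\cup\Lambda_t$;*

*(b) $H\le u+f$ for some $u\ge0$ supported on $S$ with $\|u[j]\|_p\le1$ for every $j$.*

*Proof:* Let $h^t=x-x^t$, which is supported on $S\cup\Lambda_t$. Since $z^t=h^t+Eh^t+\eta$,

$$|z^t-h^t|\le\lambda_tf\qquad(0\le t\le m). \tag{4}$$

If $i\notin S\cup\Lambda_t$, then $h^t[i]=0$, and (a) follows.

For $j\in S$, choose a time $t(j)$ minimizing $\lambda_t$ among the times $t\le m$ with $j\notin\Lambda_t$. The time $0$ is always eligible. Set $u[j]=|z^{t(j)}[j]|/\lambda_{t(j)}$, so that $\|u[j]\|_p\le1$. Set $u=0$ off $S$.

Fix an index $j$ and a time $t$. We show that $|h^t[j]|/\lambda_t\le u[j]+f[j]$.

* If $j\in\Lambda_t$, then $z^t[j]=0$, and (4) gives $|h^t[j]|/\lambda_t\le f[j]$.
* If $j\notin S\cup\Lambda_t$, then $h^t[j]=0$.
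* If $j\in S\setminus\Lambda_t$, then $h^t[j]=x[j]=h^{t(j)}[j]$ and $\lambda_t\ge\lambda_{t(j)}$. Using (4) at time $t(j)$,
$$\frac{|h^t[j]|}{\lambda_t}\le\frac{|h^{t(j)}[j]|}{\lambda_{t(j)}}\le u[j]+f[j].$$

Taking the maximum over $t$ proves (b). ∎

The time $t(j)$ serves all $K$ atoms at index $j$ at once. Each correct index therefore contributes at most one unit of mass to $u$, however large $K$ is.

**Lemma 2.** *Suppose that $\Phi_S^*e=0$. Let $w\ge1$ be an integer with $\rho:=\rho(T+w-1)<1$. If POMP selects at least $w$ wrong indices, then there is a time $s$ such that $\Lambda_s$ contains fewer than $w$ wrong indices and the maximal score $\lambda_s>0$ satisfies*

$$\lambda_s\,\big[w-(T+w-1)\rho\big]\le\sqrt{2Kw}\,\|e\|_2 .$$

*Proof:* Let the $w$-th wrong index $i_*$ be selected from $z^m$. Put $V=S\cup\Lambda_m$ and $J=V\cup\{i_*\}$, so that $|J|=T+w$. Apply Lemma 1 with $p=1$.

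Each wrong index had maximal score when it was selected. Hence (a) gives

$$\|f_V\|_1\ge w-1,\qquad\|f[i_*]\|_1\ge1.$$

The vector $H$ is supported on $V$, so (b) gives $\|H\|_1\le T+\|f_V\|_1$. By (F1),

$$\|f_V\|_1+\|f[i_*]\|_1=\|f_J\|_1\le\rho\,(T+\|f_V\|_1)+\|\eta_J\|_1/\lambda_* .$$

Consequently

$$\|\eta_J\|_1/\lambda_*\ge(1-\rho)(w-1)+1-\rho T=w-(T+w-1)\rho .$$

Since $\eta_S=0$, the vector $\eta_J$ has at most $Kw$ nonzero entries. Thus $\|\eta_J\|_1\le\sqrt{Kw}\,\|\Phi_J^*e\|_2\le\sqrt{2Kw}\,\|e\|_2$. Choose $s\le m$ with $\lambda_s=\lambda_*$. ∎

*Proof of Proposition 1:* Take $e=0$ and $w=n-T+1$. Condition (3) says that $w-n\rho(n)>0$, and it implies $\rho(n)<1$. By Lemma 2, POMP cannot select $w$ wrong indices.

If POMP completes $n$ iterations, it has therefore selected all of $S$, and $r_n=0$. If it stops early, the residual is orthogonal to every atom and lies in their span, so it is again zero. At the final time $t$ we have $\Phi(x-x^t)=0$ and $|S\cup\Lambda_t|\le n$. By (F1), $x^t=x$. ∎

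In particular, if $\rho(n)\le\rho<1$ for all $n$, then POMP needs at most

$$\left\lfloor\frac{T-1}{1-\rho}\right\rfloor+1$$

iterations. Even for $K=1$, this covers cumulative coherences between $1/2$ and $1$, beyond the range of [2]. At $\rho=1/2$ it gives $2T-1$ iterations. The bound obtained from [6] through (F1), which uses only the weaker RIP hypothesis, is about $30T$.

The same condition controls the error for arbitrary signals. Let $y_{\rm opt}$ be a best jointly $T$-sparse approximation of $y$.

**Proposition 2.** *Let $n\ge T\ge1$ and suppose that (3) holds, that is,*

$$\theta:=\frac{n\,\rho(n)}{n-T+1}<1 .$$

*Then for every $y$, the residual of POMP satisfies*

$$\|r_n\|_2\le\sqrt{1+\frac{19}{(1-\theta)^4}\,\frac{KT}{n}}\ \|y-y_{\rm opt}\|_2 .$$

*Proof:* Write $y_{\rm opt}=\Phi x$ with $x$ supported on $S$ and $|S|=T$. Put $e=y-y_{\rm opt}$ and $\sigma=\|e\|_2$. Optimality gives $\Phi_S^*e=0$.

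If POMP stops early, or if $S\subset\Lambda_n$, then $\|r_n\|_2\le\sigma$. Otherwise let $U=S\setminus\Lambda_n$ and $d=|U|\ge1$. Then $\Lambda_n$ contains $n-T+d$ wrong indices. Set

$$w=\max(n-T+1,\ d-1),\qquad n'=T+w-1,\qquad\rho=\rho(n').$$

Note that $w\le n-T+d$.

We first check that $n'\rho/w\le\theta$. This is an equality if $w=n-T+1$. Otherwise $n-T+1<w\le T-1$. The function $v\mapsto(T-1+v)^2/v$ decreases on $(0,T-1]$, so (F2) gives

$$\frac{n'\rho}{w}\le\frac{n'^2}{w}\,\frac{\rho(n)}{n}\le\frac{n^2}{n-T+1}\,\frac{\rho(n)}n=\theta .$$

As $n'\ge w$ and $n'\ge T$, it follows that $\rho\le\theta$ and $\rho T\le w$. Lemma 2 now provides a time $s<n$ such that $V=S\cup\Lambda_s$ has at most $n'$ indices and

$$\lambda_s^2\le\frac{2K\sigma^2}{(1-\theta)^2\,w}. \tag{5}$$

Let $\hat x$ be the least-squares coefficient vector of $y$ on $V$. The normal equations give $(\hat x-x^s)_V=(I+E_V)^{-1}z^s_V$. By (F1) and the Neumann series,

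$$\|(\hat x-x^s-z^s)_V\|_2\le\frac{\rho}{1-\rho}\,\|z_V^s\|_2 .$$

The vector $z_V^s$ is supported on $S$, and $\|z^s[j]\|_2\le\lambda_s$ for every $j$. Also $x^s_U=0$. Hence

$$\|\hat x_U\|_2\le\lambda_s\Big(\sqrt d+\frac{\rho\sqrt T}{1-\rho}\Big).$$

Put $D=\min(T,2w)$. Both $d$ and $\rho T$ are at most $D$, and $1-\rho+\sqrt\rho\le5/4$. Therefore

$$\|\hat x_U\|_2\le\lambda_s\sqrt D\,\frac{1-\rho+\sqrt\rho}{1-\rho}\le\frac{5\lambda_s\sqrt D}{4(1-\theta)}. \tag{6}$$

Now $V\setminus U\subset\Lambda_n$. Moreover $y-\Phi\hat x$ is orthogonal to the columns of $\Phi_V$ and has norm at most $\sigma$. Thus

$$\|r_n\|_2^2\le\|y-\Phi\hat x+\Phi_U\hat x_U\|_2^2\le\sigma^2+2\|\hat x_U\|_2^2\le\sigma^2+\frac{25K\sigma^2}{4(1-\theta)^4}\,\frac Dw,$$

by (5) and (6). Finally,

$$\frac Dw=\min\Big(\frac Tw,\frac{2T}{T}\Big)\le\frac{3T}{w+T}\le\frac{3T}n,$$

and $75/4<19$. ∎

We can express both results in the parameters of [1].

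**Corollary 1.** *Let $\beta=\max_k\xi_k(T)$. If $\beta\le1/4$, then POMP recovers every jointly $T$-sparse $x$ within $2T-1$ iterations. If $\beta<1/4$, then for every $y$,*

$$\|r_{2T-1}\|_2\le\sqrt{1+\frac{19K}{(1-4\beta)^4}}\ \|y-y_{\rm opt}\|_2 .$$

*Proof:* For $n=2T-1$, (F3) gives $\theta\le2\beta(2T-1)/T$. This is less than $1$ when $\beta\le1/4$, and it is at most $4\beta$. Apply Propositions 1 and 2. ∎

At $n=T$, condition (3) reads $\rho(T)<1/T$, which does not follow from (2). The next result treats this case and contains [1, Prop. 1]. Its proof is a matrix-valued form of Tropp's Neumann series argument [2].

Define $K\times K$ matrices $A$ and $B$ by

$$A_{k\ell}=\max_{|\Lambda|\le T,\ i\in\Lambda}\ \sum_{j\in\Lambda}|E_{(i,k),(j,\ell)}|,\qquad B_{k\ell}=\max_{|\Lambda|\le T,\ i\notin\Lambda}\ \sum_{j\in\Lambda}|E_{(i,k),(j,\ell)}|,$$

and let $\mathbf 1$ be the all-ones vector.

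**Proposition 3.** *Suppose that $A$ has spectral radius less than $1$ and that $\mathbf 1^{\mathsf T}B(I-A)^{-1}\mathbf 1<1$. Then POMP recovers every jointly $T$-sparse $x$ within $T$ iterations, without a wrong selection. The hypothesis holds if*

$$\sum_{k=1}^K\xi_k(T)+\max_k\big[\mu_k(T-1)+(K-1)\nu_k(T)\big]<1. \tag{7}$$

*Proof:* Suppose that $\Lambda_t\subset S$, so that $h=x-x^t$ is supported on $S$. Let $v_k=\max_{j}|h_{(j,k)}|$ and $\lambda=\max_{j\in S}\|z^t[j]\|_1$.

From $h=z^t-Eh$ we get $v\le\lambda\mathbf 1+Av$. Since $(I-A)^{-1}\ge0$, this gives $v\le\lambda(I-A)^{-1}\mathbf 1$. If $\lambda=0$, then $x^t=x$. Otherwise every wrong index has score at most $\mathbf 1^{\mathsf T}Bv<\lambda$, and POMP selects a new index of $S$. Once $\Lambda_t=S$, we have $\lambda=0$.

For the last claim, let $a$ be the maximum in (7). The row sums of $A$ are at most $a<1$, so $(I-A)^{-1}\mathbf 1\le\mathbf 1/(1-a)$. Also $\mathbf 1^{\mathsf T}B\mathbf 1\le\sum_k\xi_k(T)<1-a$. ∎

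Condition (2) is (7) with the maximum replaced by a sum.

The authors of [1] also propose scoring by an $\ell_p$ norm, and selecting all indices whose score is within a factor $\tau$ of the largest. Lemma 1 applies to these rules as well.

**Proposition 4.** *Let $1\le p<\infty$ and $0<\tau\le1$. Suppose that each iteration adds a nonempty set of indices $i$ satisfying $\|z^t[i]\|_p\ge\tau\max_j\|z^t[j]\|_p$. If $n\ge T$, $\rho=\rho(n)<1$ and*

$$T\left(\frac{\rho}{\tau(1-\rho)}\right)^p<n-T+1,$$

*then on every jointly $T$-sparse signal the algorithm selects at most $n-T$ wrong indices and recovers $x$ within $n$ iterations.*

*Proof:* Suppose that $\Lambda_{m+1}$ is the first set with more than $n-T$ wrong indices. Choose $W$ with $\Lambda_m\setminus S\subset W\subset\Lambda_{m+1}\setminus S$ and $|W|=n-T+1$. Put $J=S\cup W$, and apply Lemma 1 with $e=0$.

By (F1), $\|f_J\|_p\le\rho\|H\|_p$. By (b), $\|H\|_p\le T^{1/p}+\rho\|H\|_p$. Together with (a), these give

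$$\tau|W|^{1/p}\le\|f_J\|_p\le\frac{\rho\,T^{1/p}}{1-\rho},$$

contrary to the hypothesis. Exact recovery follows as in Proposition 1. ∎

If the $K$ atoms at each index are independent, the projection rule of [1] is the case $p=2$ after those atoms are orthonormalized. Proposition 4 then applies with $\rho$ computed for the new atoms.

## III. Worst-Case Ensembles

We specify each ensemble by a real positive definite Gram matrix $G=I+E$ with unit diagonal, and take $\Phi=G^{1/2}$. Off-diagonal entries that are not mentioned are zero. The atoms are independent, so exact recovery requires selecting every index at which $x$ is nonzero. All the failures below occur for every way of breaking ties.

We first show that the threshold in (3) cannot be raised.

**Proposition 5.** *Let $n\ge T\ge2$ and $\rho_0>1-(T-1)/n$. For some $K$, there are an ensemble with $\rho(n)\le\rho_0$ and a jointly $T$-sparse signal for which the first $n-T+1$ selections of POMP are wrong and $r_n\ne0$.*

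*Proof:* Put $\alpha=(n-T+1)/n<1$. We may assume $\rho_0<1$. Choose $c>1$ with $c\alpha<\rho_0$. The indices are $1,\dots,n+1$, and $S=\{1,\dots,T\}$.

For $i\le T$ set $\pi_{ij}=0$. For $i>T$, let $\pi_{ij}$ be the length of

$$[\,i-T-1,\ i-T\,]\cap[\,(j-1)\alpha,\ j\alpha\,].$$

The ratio $(i-T)/(i-1)$ increases with $i$ and equals $\alpha$ at $i=n+1$. Hence $i-T\le(i-1)\alpha$. It follows that $\Pi=(\pi_{ij})$ is strictly lower triangular, its rows with $i>T$ sum to $1$, and its columns sum to at most $\alpha$.

Let $L$ be a large integer and $K=L^{n+1}$. Call the first $L^i$ atoms at index $i$ *active*. For $j<i$, give each active atom at $i$ the inner product $-c\,\pi_{ij}L^{-i}$ with each active atom at $j$.

In a row of $|E|$, the higher indices contribute at most $c\alpha$ and the lower indices at most $c/L$. For large $L$, all row sums are at most $\rho_0$. Thus $G$ is positive definite and $\rho(n)\le\rho_0$.

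Call a vector *flat* if it vanishes on inactive atoms and is constant on the active atoms of each index. We describe it by the sums $v_i$ of its entries at each index; its $\ell_1$ norm at index $i$ is then $|v_i|$. The matrix $G$ preserves flat vectors and acts by

$$(Gv)_i=v_i-c\sum_{j<i}\pi_{ij}v_j-c\sum_{j>i}\pi_{ji}L^{i-j}v_j .$$

As $L\to\infty$, this action tends to $I-c\Pi$.

Let $x$ be flat, with $x_j=1$ on $S$ and $x_j=0$ elsewhere. Suppose that the selected set $\Lambda$ is a proper subset of the wrong indices. The least-squares error $h$ is flat and is determined by

$$h=1\ \text{on }S,\qquad h=0\ \text{off }S\cup\Lambda,\qquad Gh=0\ \text{on }\Lambda .$$

The limiting system is triangular with unit diagonal. Hence $h$ and $z=Gh$ converge as $L\to\infty$.

In the limit, $z_j=1$ for $j\in S$. Let $i$ be the least wrong index outside $\Lambda$. Every wrong $j<i$ satisfies $h_j=c\sum_{l<j}\pi_{jl}h_l$, so by induction $h_j\ge1$ for all $j<i$. Therefore

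$$|z_i|=c\sum_{j<i}\pi_{ij}h_j\ge c>1 .$$

There are finitely many sets $\Lambda$. For large $L$, some wrong index thus outscores all of $S$ in every case. POMP selects all $n-T+1$ wrong indices first, so $S\not\subset\Lambda_n$. ∎

The order of the error factor in Proposition 2 is optimal for all $K$, $T$ and $n$, already at $\theta=0$. Take orthonormal atoms, $c>1$, and

$$y=\sum_{j=1}^T\phi_1^j+\frac cK\sum_{i=T+1}^{T+n}\sum_{k=1}^K\phi_k^i .$$

POMP selects the last $n$ indices, so $\|r_n\|_2^2=T$, while $\|y-y_{\rm opt}\|_2^2\le c^2n/K$. A signal orthogonal to all the atoms gives the ratio $1$. Letting $c\to1$, no factor smaller than $\sqrt{\max(1,KT/n)}$ is possible.

Next we show that Proposition 3 is sharp for each fixed $K$ when $A$ and $B$ have a common bound and $T$ is unrestricted.

**Proposition 6.** *Let $A_0$ be a $K\times K$ matrix with positive entries and spectral radius less than $1$. Suppose that $\mathbf 1^{\mathsf T}A_0(I-A_0)^{-1}\mathbf 1>1$. For some $T$, there are an ensemble with $A,B\le A_0$ and a jointly $T$-sparse signal that POMP does not recover in $T$ iterations.*

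*Proof:* Choose $0<c<1$ and an integer $R$ with $\sum_{d=1}^R\mathbf 1^{\mathsf T}(cA_0)^d\mathbf 1>1$. Let $L$ be a large integer.

Layer $0$ consists of the $K$ atoms of one wrong index. For $1\le s\le R$, layer $s$ contains $L^s$ atoms from each dictionary, and each of these atoms has an index of its own. These indices form $S$. Give an atom of dictionary $k$ in layer $s-1$ the inner product $-c(A_0)_{k\ell}L^{-s}$ with each atom of dictionary $\ell$ in layer $s$.

Then $\|E\|_{2\to2}\le2\|A_0\|_{2\to2}/\sqrt L$. The total correlation of an atom of dictionary $k$ with the other atoms of dictionary $\ell$ is at most $c(A_0)_{k\ell}+c(A_0)_{\ell k}/L$. For large $L$, therefore, $G$ is positive definite and $A,B\le A_0$.

Put $v_s=\sum_{d=0}^{R-s}(cA_0)^d\mathbf 1$ for $1\le s\le R$, and $v_0=v_{R+1}=0$. Let $x$ equal $(v_s)_k$ on the atoms of dictionary $k$ in layer $s$, and zero elsewhere. On layer $s\ge1$, the entries of $Gx$ are those of

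$$v_s-cA_0v_{s+1}-(c/L)A_0^{\mathsf T}v_{s-1}=\mathbf 1+O(1/L).$$

Every correct index thus has score $1+O(1/L)$. The wrong index has score $\mathbf 1^{\mathsf T}cA_0v_1>1$, independently of $L$. For large $L$ it is selected first. ∎

Take all entries of $A_0$ equal to $\beta/K$, with $1/(K+1)<\beta<1$. The resulting ensemble has $\max_k\xi_k(T)\le\beta$ and defeats $T$ iterations. Conversely, (7) holds whenever $\max_k\xi_k(T)<1/(K+1)$. The threshold for $T$ iterations, uniformly in $T$, is therefore exactly $1/(K+1)$. The extra iterations in Corollary 1 cannot be dispensed with when $K\ge4$.

Finally, cumulative coherence cannot be replaced by RIP in Proposition 1.

**Proposition 7.** *Let $0<\delta<1$, and let $q$ be an integer with $1\le q<\delta^2K$. For every $T$, there are an ensemble with $\|E\|_{2\to2}\le\delta$ and a jointly $T$-sparse signal on which POMP needs $(q+1)T$ iterations.*

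*Proof:* Choose $c>1$ with $c^2q/K\le\delta^2$. Assign to each $j\in S$ its own set of $q$ wrong indices. Give $\phi_1^j$ the inner product $c/K$ with all $qK$ atoms at those indices. Then $\|E\|_{2\to2}=c\sqrt{q/K}\le\delta$.

Let $y=\sum_{j\in S}\phi_1^j$. The wrong atoms are orthonormal. As long as only wrong indices have been selected, every remaining wrong index therefore has score $c$. A correct index has score $1-q'c^2/K\in(0,1]$, where $q'\le q$ counts its selected wrong indices. All $qT$ wrong indices are selected before any correct one. ∎

## IV. Conclusion

POMP recovers every jointly $T$-sparse signal within $n\ge T$ iterations under the condition $\rho(n)<1-(T-1)/n$. For $T\ge2$, this is the best threshold that does not depend on the number of dictionaries. Under the same condition with a fixed relative margin, its error factor has the optimal order $\sqrt{1+KT/n}$.

The approximant in Proposition 2 may use $n$ indices rather than $T$. Our matching examples for (3) use many dictionaries, and the exact threshold for a fixed $K$ and $n>T$ is not determined here. The guarantees also still require incoherence, so they do not explain the performance of POMP on the strongly coherent MRI ensembles of [1].
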